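\documentclass{article}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\loss}{\mathsf{loss}}
\DeclareMathOperator{\risk}{\mathsf{risk}}
\DeclareMathOperator{\artanh}{artanh}

\title{Fundamental limits for rank-one matrix estimation\\ with adaptively chosen noise levels}
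\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact formulas for estimating a rank-one matrix in heteroskedastic Gaussian noise assume that the noise levels are fixed in advance. This paper determines the limits when an experimenter chooses them sequentially, entry by entry, as arbitrary functions of the data already seen. We first prove a replica formula with feedback. Under every policy with a bounded number of rounds, the posterior marginals evolve like those of scalar Gaussian channels, whose strengths are found by iterating the variational formula of Behne and Reeves. We then characterize the smallest risk attainable with a given total signal power, for any bounded prior and continuous loss, as the value of a scalar control problem. The converse allows unlimited feedback and unlimited computation, subject to a bound on the peak signal level. The same value is approached in quadratic time with a bounded number of rounds, so the design problem has no computational-to-statistical gap. For binary signals, feedback multiplies the error exponent by four, but it cannot lower the weak recovery threshold when the power per variable is capped.
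\end{abstract}

\section{Introduction}

\citet{behne2022} found the limits of rank-one matrix estimation when the variables are divided into groups and each pair of groups has its own noise level. They also compared several allocations of a fixed total signal power and observed that the error curves cross. This raises the question of how the power should be spent. An experimenter who controls the noise levels can often revise them after looking at the data. The groups then depend on the signal and on the noise, and the existing formulas no longer apply.

\paragraph{Adaptive spiked matrix model}
Let $x=(x_1,\dots,x_n)$ have independent bounded entries. In round $t=1,\dots,T$ the experimenter chooses a nonnegative matrix $\Lambda^t=(\lambda^t_{ij})$ and a nonnegative vector $r^t$, and observes
\begin{align}\label{eq:model}
Y^t_{ij}=\sqrt{\frac{\lambda^t_{ij}}{n}}\,x_ix_j+W^t_{ij},\qquad y^t_i=\sqrt{r^t_i}\,x_i+w^t_i,\qquad i,j=1,\dots,n,
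\end{align}
with independent standard Gaussian noise. A \emph{policy} gives $(r^t,\Lambda^t)$ as a measurable function of the earlier observations and a random seed. Its power and its peak level are
\begin{align*}
\text{power}=\sum_{t}\Big(\frac1n\sum_i r_i^t+\frac1{n^2}\sum_{i,j}\lambda^t_{ij}\Big),\qquad
\text{peak}=\sum_t\max\Big\{\max_i r_i^t,\ \max_{i,j}\lambda_{ij}^t\Big\}.
\end{align*}
The power is the total signal-to-noise ratio (SNR) spent per variable. The peak level is the duration of the experiment if all entries can be watched in parallel at unit rate. The groupwise model is the case $T=1$ with a block-constant design.

\subsection{Applications}

\paragraph{Optimal experimental design}
Minimizing the risk under a power constraint is a control problem whose state is a distribution on $\mathbb{R}^n$ and whose actions are $n\times n$ matrices. Theorem~\ref{thm:design} reduces it to a problem about one scalar variable. It is asymptotically optimal to sort the variables into finitely many groups according to their own running estimates, and to use a groupwise design in each round. No other feature of the data is useful for choosing the noise levels.

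\paragraph{Active clustering}
For $x_i\in\{\pm1\}$, an entry of \eqref{eq:model} is a noisy answer to the question of whether two objects belong to the same community. Theorem~\ref{thm:binary} gives the sharp weak recovery threshold for adaptive questioning under a cap on the power per object. It also gives the exact error exponent under a total budget.

\paragraph{Computational-to-statistical gaps}
For some priors and fixed designs, approximate message passing (AMP) does not reach the minimum mean-squared error (MMSE), and there is strong evidence that no efficient method does \citep{fu2026}. Theorem~\ref{thm:design} shows that the gap disappears once the design is optimized, even against experimenters who may compute the exact posterior after every observation.

\subsection{Comparison with Prior Work}

The formulas for the spiked Wigner model \citep{deshpande2017,barbier2018,lelarge2019} have been extended to inhomogeneous noise by \citet{alberici2021}, \citet{behne2022}, \citet{guionnet2025} and \citet{rossetti2025}. \citet{de2025} prove detection lower bounds for general variance profiles. In all of these works the profile is set before the matrix is observed. We use the formula of Behne and Reeves, which rests on \citet{reeves2020}, as an input.

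Adaptive sampling has been studied for sparse vectors \citep{arias2013}, community detection \citep{yun2014} and crowdsourcing \citep{karger2014,khetan2016}. Those results concern orders of magnitude or exponential rates. \citet{cui2020} use the replica method to bound the gains of active learning for the perceptron. To our knowledge, the optimal adaptive risk in a spiked matrix model has not previously been identified in the regime where it is of constant order.

Several tools are borrowed. The pinning argument is due to \citet{montanari2008} and \citet{raghavendra2012}. Recentering a Gibbs measure at its mean is in the spirit of the generalized TAP free energy \citep{chen2023}, and the comparison of planted and null models follows the idea of quiet planting \citep{krzakala2009}. Spatial coupling comes from coding theory \citep{kudekar2011} and was applied to rank-one estimation by \citet{barbier2018}; we adapt the shift argument of \citet{yedla2014}. Our algorithm uses Gaussian conditioning \citep{bolthausen2014} in the orthogonalized form of \citet{montanari2022}.

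\section{Fundamental Limits}

Let $\cP$ be the set of probability laws on $[-M,M]$. It is compact in the $1$-Wasserstein metric. Given $\nu\in\cP$ and $s\ge0$, consider the scalar channel $\sqrt s\,x+w$ with $x\sim\nu$ and $w\sim\mathcal N(0,1)$. We write $\sK_s(\nu)$ for the law of the resulting posterior, and $\sK_sf(\nu)$ for the mean of $f$ under this law. Let $e_\nu(s)$ be the MMSE and, for discrete $\nu$, let $h_\nu(s)$ be the conditional entropy. Define
\begin{align*}
\psi_\nu(s)\coloneqq e_\nu(0)-e_\nu(s),\qquad \Gamma_\nu(s)\coloneqq\frac12\int_0^s a\,d\psi_\nu(a).
\end{align*}
For laws $\nu=(\nu_1,\dots,\nu_n)$, a nonnegative vector $b$ and a symmetric matrix $S$ with nonnegative entries, the \emph{potential} is
\begin{align}\label{eq:U}
\cU(s;\nu,b,S)\coloneqq\frac1n\Big\{\frac12b^\top\psi(s)+\frac14\psi(s)^\top S\psi(s)-\sum_i\Gamma_{\nu_i}(s_i)\Big\},\qquad s\in[0,\infty)^n,
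\end{align}
where $\psi(s)=(\psi_{\nu_i}(s_i))_i$. A \emph{solution for} $(\nu,b,S)$ is a global maximizer that satisfies $s=b+S\psi(s)$. Solutions always exist. The maximum of \eqref{eq:U} is the formula of Behne and Reeves for centered priors, with one group per variable (Appendix~\ref{app:fixed}). We write $S^t=(\Lambda^t+(\Lambda^t)^\top)/n$ and $S^{\le t}=S^1+\dots+S^t$. Squares of vectors and square roots of arrays are taken entrywise, and $\circ$ is the entrywise product.

\begin{assumption}\label{ass}
The numbers $T,L,M,A$ are fixed while $n\to\infty$.
\begin{enumerate}[label=\emph{\Alph*})]
\item The $x_i$ are independent. The law of each one is discrete, is supported in $[-M,M]$, and gives mass at least $1/A$ to each of its atoms. It may depend on $i$ and $n$.
\item The policy has $T$ rounds and satisfies $\lambda^t_{ij},r^t_i\le L$. It is otherwise arbitrary.
\end{enumerate}
\end{assumption}

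To break ties between maximizers we add a vanishing amount of side information, which the policy does not see. After round $t$, every $x_i$ is observed at SNR $\theta_t$, and is revealed independently with probability $\delta_t$. Let $\cF_t$ be generated by the seed and by all observations up to this point. Let $\nu_i^t$ be the conditional law of $x_i$ given $\cF_t$, and let $m_i^t$ be its mean.

\begin{theorem}\label{thm:feedback}
Under Assumption~\ref{ass} there are deterministic $\theta_t,\delta_t\to0$ for which the following holds for $t=1,\dots,T$. Let $s^t$ be an $\cF_{t-1}$-measurable solution for
\begin{align}\label{eq:iterate}
\big(\nu^{t-1},\ b^t+\theta_t\one,\ S^{\le t}\big),\qquad b^t\coloneqq r^t+S^t(m^{t-1})^2 .
\end{align}
\begin{enumerate}[label=\emph{(\alph*)}]
\item The variables decouple: $n^{-2}\sum_{i\ne j}I(x_i;x_j\mid\cF_t)\to0$.
\item For every continuous $f\colon\cP\to\mathbb R$ and all $\cF_{t-1}$-measurable weights $c_i\in[-1,1]$,
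\begin{align*}
\E\Big|\frac1n\sum_i c_i\big(f(\nu_i^t)-\sK_{s_i^t}f(\nu_i^{t-1})\big)\Big|\to0 .
\end{align*}
\item With $e_i=e_{\nu_i^{t-1}}(s^t_i)$, the conditional entropy is
\begin{align*}
H(x\mid\cF_t)=\E\Big[\sum_i h_{\nu_i^{t-1}}(s_i^t)-\frac14e^\top S^{\le t}e\Big]+o(n).
\end{align*}
\end{enumerate}
\end{theorem}

The side information carries $o(n)$ nats, so (c) also gives the mutual information of the original experiment. Note that \eqref{eq:iterate} contains the \emph{accumulated} matrix $S^{\le t}$. Treating the posterior marginals as a fresh product prior would put $S^t$ there and give the wrong answer, because an old observation of $x_ix_j$ says more about $x_i$ once $x_j$ is better known. By the theorem, the old observations matter only through the marginals and the accumulated noise levels, however the policy has used them.

We turn to the design problem. Let the $x_i$ be IID with an arbitrary law $P\in\cP$, and let $\loss$ be continuous on $[-M,M]^2$. Define $\cR_n(\lambda,L)$ as the infimum of $n^{-1}\sum_i\E\loss(x_i,\hat x_i)$ over all estimators and all policies that almost surely have power at most $\lambda$ and peak level at most $L$. The number of rounds is unrestricted and may depend on $n$.

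A \emph{scalar scheme} is a finite Markov chain $(g_t,\nu_t)_{t\le T}$ of the following kind, started from $\nu_0=P$. At step $t$, a label $g_t$ is drawn from a finite set with probabilities depending on $(g_{t-1},\nu_{t-1})$. Each label records the earlier ones. Then $\nu_t$ is drawn from $\sK_{s_t(g_t)}(\nu_{t-1})$, and its mean is denoted by $m_t$. The scheme specifies nonnegative functions $s_t(g)$, $r_t(g)$ and $\lambda_t(g,g')$, which must satisfy
\begin{align}\label{eq:admissible}
\sum_{u\le t}s_u(g_u)\ \le\ \sum_{u\le t}\Big(r_u(g_u)+\E'\big[\lambda^{\sym}_u(g_u,g'_u)\,(m'_{t-1})^2\big]\Big)\qquad\text{for all }t.
\end{align}
Here $\lambda_u^{\sym}(g,g')=\lambda_u(g,g')+\lambda_u(g',g)$, and $\E'$ averages over an independent copy of the chain. With $\risk(\nu)=\min_{\hat x}\int\loss(x,\hat x)\,\nu(dx)$, define
\begin{align}\label{eq:R}
\cR(\lambda)\coloneqq\inf\Big\{\E\risk(\nu_T)\ :\ \text{scalar schemes with }\sum_t\E\E'\big[r_t(g_t)+\lambda_t(g_t,g_t')\big]\le\lambda\Big\}.
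\end{align}

\begin{theorem}\label{thm:design}
Let $P\in\cP$ and $\lambda>0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For every $L<\infty$, we have $\liminf_n\cR_n(\lambda,L)\ge\cR(\lambda)$.
\item For every $\eps>0$ and all large $n$, risk at most $\cR(\lambda)+\eps$ is attained with power at most $\lambda$ by a policy that uses a groupwise design in each round. The numbers of rounds and groups and the peak level are bounded independently of $n$. The policy and the estimator use $O(n^2)$ arithmetic operations and $O(n)$ evaluations of fixed scalar functions.
\end{enumerate}
Both statements also hold for the matrix error $n^{-2}\E\|xx^\top-\hat X\|_F^2$, with $\cR(\lambda)$ replaced by $(\E x_1^2)^2-(\E x_1^2-\cR(\lambda))^2$ and $\cR$ computed for squared loss.
\end{theorem}

Thus $\cR_n(\lambda,L)\to\cR(\lambda)$ as $n\to\infty$ and then $L\to\infty$. The potential does not appear in \eqref{eq:R}. With a single label and all the power spent at the first step, equality in \eqref{eq:admissible} is the usual state evolution of AMP. With $\lambda_t=0$ and general labels, \eqref{eq:R} is a classical problem of sequential analysis \citep{wald1947}.

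\subsection{Proof Outline}

The obstacle in Theorem~\ref{thm:feedback} is that the policy may exploit any feature of the old noise. We compress the posterior marginals and all the designs into a summary of $O(n\log n)$ bits, using the weak regularity lemma. By Talagrand's transport inequality, the normalized data matrices are within Frobenius distance $O(\sqrt{\log n})$ of Gaussian matrices that are independent of this summary. A perturbation of that size can move the posterior mean. It has almost no effect on the fluctuations about the mean, because their covariance has small Frobenius norm.

This suggests a reference model in which the Gaussian matrices carry only the centered spike $(x-m)(x-m)^\top$. We show that the true model is within relative entropy $o(n)$ of the reference model, provided the centered potential is maximized at zero. The formula for fixed designs then determines the entropy after any further round, and differentiating it determines the new marginals. Since $s^t$ is a global maximizer, the new centered potential is again maximized at zero. This closes the induction.

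For Theorem~\ref{thm:design}(a), a buffering argument reduces to a bounded number of rounds. A typical trajectory from Theorem~\ref{thm:feedback} may jump to maximizers that state evolution cannot reach. Spatial coupling converts it into a scalar scheme at almost no cost. These proofs are in Appendix~\ref{app:proofs}, and the algorithm is in Appendix~\ref{app:amp}.

\section{The Value of Feedback for Binary Signals}

\begin{theorem}\label{thm:binary}
Let $P$ be uniform on $\{\pm1\}$ and use squared loss.
\begin{enumerate}[label=\emph{(\alph*)}]
\item Consider policies with bounded peak level, $r^t=0$, and $\max_i\sum_jS^{\le T}_{ij}\le\kappa$. Let $m_\kappa$ be the largest root of $m=\tanh(\kappa m)$. Then every estimator satisfies
\[
\liminf_n n^{-2}\E\|xx^\top-\hat X\|_F^2\ge1-m_\kappa^4 .
\]
In particular, weak recovery is impossible for $\kappa\le1$.
\item There is a constant $C$ such that $e^{-4\lambda-2}\le\cR(\lambda)\le Ce^{-4\lambda}$. The best limiting risk without feedback is $e^{-(1+o(1))\lambda}$ as $\lambda\to\infty$.
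\end{enumerate}
\end{theorem}

The uniform design achieves weak recovery for every $\kappa>1$ \citep{deshpande2017}, so the threshold in (a) is exact. Revealing all but one variable would give no threshold at all. The bound holds because, even with feedback, an observation of $x_ix_j$ contributes to the SNR of $x_i$ in proportion to $m_j^2$ and not $x_j^2$. The factor four in (b) is the familiar advantage of sequential tests, obtained here for both variables of each pair at once.

\section{Conclusion}

The groupwise variational formula can be iterated under arbitrary feedback. This determines the optimal adaptive risk and shows that it can be approached efficiently.

The value \eqref{eq:R} does not involve the dimension, but we do not have it in closed form. Our proofs also need the peak level to be bounded as $n\to\infty$. They do not cover sparse designs that put constant SNR on individual entries, and it is open whether such designs can beat $\cR(\lambda)$.

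\appendix

\section{Proofs of Main Results}\label{app:proofs}

Constants $C$ depend only on the fixed parameters. We use the identities $h_\nu'=-e_\nu/2$ and $e_\nu'=-\E[\mathrm{Var}(x\mid\sqrt s\,x+w)^2]$ \citep{guo2011}. They give $0\le\psi_\nu'\le M^4$ and hence
\begin{align}\label{eq:Gamma}
\Gamma_\nu(s)\ge\psi_\nu(s)^2/(4M^4).
\end{align}
The maps $(s,\nu)\mapsto\sK_s(\nu),\psi_\nu(s),\Gamma_\nu(s)$ are continuous, and so uniformly continuous for bounded $s$.

\subsection{Fixed Designs}\label{app:fixed}

Let $\|\Lambda\|_\square=n^{-2}\max\{f^\top\Lambda g:\|f\|_\infty,\|g\|_\infty\le1\}$. By the weak regularity lemma \citep{frieze1999}, for every $\Lambda\in[0,L]^{n\times n}$ and $K\ge2$ there is a partition of the indices into at most $K$ classes such that the block average of $\Lambda$ is within $C/\sqrt{\log K}$ of $\Lambda$ in this norm. Refining the partition at most doubles the error.

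If $x\sim p$ is observed through $F(x)+W$ with $W$ standard Gaussian, the posterior $\mu$ satisfies
\begin{align}\label{eq:X}
-\log\mu(x)=-\log p(x)+X,\qquad X\coloneqq\log\sum_\sigma p(\sigma)e^{\langle W,F(\sigma)-F(x)\rangle-\frac12\|F(\sigma)-F(x)\|^2}.
\end{align}
We use the following standard consequence of Gaussian interpolation.
\begin{itemize}
\item[(G)] If the means and covariances of Gaussian vectors $(V_\sigma)$ and $(V'_\sigma)$ differ entrywise by at most $a$, then $|\E\log\sum_\sigma p(\sigma)e^{V_\sigma}-\E\log\sum_\sigma p(\sigma)e^{V'_\sigma}|\le2a$ for all weights $p$.
\end{itemize}
For our rank-one observations, the means and covariances are sums of a few terms $f^\top\Lambda f/n$ with $f$ bounded. So for fixed $x$, replacing $\Lambda$ by $\bar\Lambda$ changes $\E X$ by at most $Cn\|\Lambda-\bar\Lambda\|_\square$. Deleting all the observations that involve one index changes it by at most $C$.

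\begin{theorem}[{\citealp[Theorem~1]{behne2022}}]\label{thm:BR}
Consider one round of \eqref{eq:model} with $K$ fixed groups of limiting proportions $\beta_k>0$ and a block-constant design $(r_k),(\lambda_{k\ell})$. Let the variables be independent, with a law $P_k$ in group $k$ that has second moment one and finite fourth moment. Then $1/n$ times the relative entropy of the observations with respect to pure noise converges to
\[
\max_{0\le q\le\beta}\ \inf_{\tilde r\ge0}\Big\{\sum_k\beta_kD_k(r_k+\tilde r_k)+\frac12\sum_{k,\ell}\lambda_{k\ell}q_kq_\ell-\frac12\tilde r^\top q\Big\},
\]
where $D_k(s)$ is the relative entropy of $\sqrt s\,x+w$, with $x\sim P_k$, with respect to $w$.
\end{theorem}

We need a uniform version. Let $(x_i,z_i)$ be independent pairs, where $x_i\sim\nu_i\in\cP$ has at most $A$ atoms and $z_i$ takes at most $3(A+1)$ values. Let $m_i$ and $v_i$ be the mean and variance of $\nu_i$, and put $\xi=x-m$. Let $h_i(s)$ and $e_i(s)$ be the conditional entropy and MMSE of $x_i$ given $z_i$ and $\sqrt s\,x_i+w$. With $e=(e_i(s_i))_i$, define
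\begin{align}\label{eq:H}
\cH(s)\coloneqq\frac1n\Big\{\sum_i\Big[h_i(s_i)+\frac12(s_i-b_i)e_i(s_i)\Big]+\frac14(v-e)^\top S(v-e)-\frac14v^\top Sv\Big\}.
\end{align}
When the $z_i$ are constant,
\begin{align}\label{eq:HU}
\cH(s)=\cU(s;\nu,b,S)+\frac1n\Big\{\sum_iH(\nu_i)-\frac12b^\top v-\frac14v^\top Sv\Big\}.
\end{align}
In general $2n\,\partial_i\cH=-e_i'(s_i)\,(b+S(v-e)-s)_i$. Either $e_i'<0$ everywhere, or $e_i\equiv0$ and $\cH$ does not depend on $s_i$. Therefore the maximum is attained at a fixed point $s=b+S(v-e)$, which lies in a bounded box $[0,C]^n$. At such a point,
\begin{align}\label{eq:Hfix}
n\cH(s)=\sum_ih_i(s_i)-\tfrac14e^\top Se .
\end{align}

\begin{lemma}\label{lem:fixed}
Suppose we observe $z$, one round of \eqref{eq:model} with a deterministic design $(r',\Lambda')$, and $\sqrt{\Lambda/n}\circ\xi\xi^\top+W$. Let $S=(\Lambda+\Lambda^\top)/n$ and define $S'$ likewise. The conditional entropy of $x$ is $n\max\cH+o(n)$, where $\cH$ is formed with $b=r'+S'm^2$ and the matrix $S+S'$. The error is uniform over the laws of $(x_i,z_i)$ and over designs with entries bounded by a constant.
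\end{lemma}

\begin{proof}
We first replace the signal $F_0(x)=\sqrt{\Lambda'/n}\circ xx^\top$ by the pair $F_1(x)=(\sqrt{S'm^2}\circ x,\ \sqrt{\Lambda'/n}\circ\xi\xi^\top)$. Observe $\sqrt{1-a}\,F_0$ and $\sqrt a\,F_1$ in independent noise. By the I-MMSE relation, the derivative in $a$ of the mutual information is
\[
\tfrac14\E\big[\|F_1(x)-F_1(x')\|^2-\|F_0(x)-F_0(x')\|^2\big],
\]
where $x'=m+\xi'$ is a posterior sample. Expand $xx^\top-x'x'^\top=m(\xi-\xi')^\top+(\xi-\xi')m^\top+(\xi\xi^\top-\xi'\xi'^\top)$. The squares of the three terms give $\|F_1(x)-F_1(x')\|^2$. Every cross term is bounded by $Cn^{-1}\sum_j|\sum_i\lambda'_{ij}m_i\xi_i|$ plus the analogous sums with $\xi'$ or $\lambda'_{ji}$. Both $\xi$ and $\xi'$ have independent centered entries, so the derivative is $O(\sqrt n)$.

Merging observations of the same signal leaves one round for $\xi$ with design $(b,\Lambda+\Lambda')$. Regard the unknown at site $i$ as the index of an atom. The site parameters are $b_i$, the values of $\xi_i$, and the joint law of the index and $z_i$; we read $v_i$ as $\E\xi_i^2$. Both the normalized entropy and $\max\cH$ are continuous, uniformly in $n$, with respect to the cut norm of the design and the average change in the site parameters. For $\max\cH$ this is clear from \eqref{eq:H}. For the entropy it follows from (G), except for changes in the joint laws. If these change by $\eps$ in average total variation, couple them optimally, reveal the sites not drawn from the common part, and delete their rows and columns. This costs $O(\eps\log(1/\eps))$ per site and leaves identical models.

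By weak regularity and compactness, it now suffices to treat finitely many classes with fixed parameters and convergent positive proportions. Given $z$, this is a groupwise model whose groups are indexed by the class and the value of $z_i$. Rescale each group, discarding those with $\xi_i=0$, and apply Theorem~\ref{thm:BR}. Its objective, after the infimum, is nondecreasing in $q_k$ for $q_k\le2\beta_kD_k'(r_k)$. We may thus substitute $q_k=2\beta_kD_k'(s_k)$, and the infimum is then attained at $\tilde r=s-r$. The mutual information is half the signal energy minus the relative entropy, and this gives \eqref{eq:H} with one coordinate $s_k$ per group. At a fixed point, $s$ depends only on the class. Hence this maximum agrees in the limit with $\max\cH$.
\end{proof}

\subsection{The Reference Model}\label{app:ref}

Fix $t\ge0$ and abbreviate $\cF=\cF_t$, $\nu=\nu^t$, $m=m^t$ and $S=S^{\le t}$. Since the designs are functions of past observations, the posterior is
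\begin{align}\label{eq:post}
\mu(\sigma)\propto\pi(\sigma)\exp\Big\{\sigma^\top J\sigma-\frac14(\sigma^2)^\top S\sigma^2\Big\},\qquad J\coloneqq\sum_{u\le t}\sqrt{\Lambda^u/n}\circ Y^u ,
\end{align}
where the product measure $\pi$ is the prior updated by the single-site observations.

Let $i_1,i_2,\dots$ be a uniformly random ordering of the indices, on which we always condition. For an $\cF$-measurable law $\rho$ and product law $\nu$, put
\[
d_k(\rho,\nu)\coloneqq\E\,D\big(\rho(\sigma_{i_{k+1}}\in\cdot\mid\sigma_{i_1},\dots,\sigma_{i_k})\,\big\|\,\nu_{i_{k+1}}\big),\qquad\sigma\sim\rho .
\]
The increment $d_{k+1}-d_k\ge0$ is the mean mutual information of two random coordinates given $k$ others. Let $k_n=\lceil\sqrt n\rceil$. We say that $\cF$ is \emph{stable} if $d_{k_n}(\mu,\nu)\to0$, and \emph{quiet} if $\E\max_s\cU(s;\nu,0,S)\to0$. This maximum is nonnegative because $\cU(0)=0$.

A \emph{continuation} is specified by $\cF$-measurable $\Lambda'\in[0,L]^{n\times n}$, $r'\in[0,L+1]^n$ and $c\in\{0,1\}^n$. It consists of one round with design $(r',\Lambda')$, together with conditionally independent outputs $z_i$. Each $z_i$ is obtained from $x_i$ through one of two nonrandom channels, selected by $c_i$, with at most $3(A+1)$ outputs. For $\tau\in(0,1]$, let $\cH^*_\tau$ be the maximum of \eqref{eq:H} for the priors $\nu$, these channels, the vector $b=r'+S'm^2$ and the matrix $\tau S+S'$.

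Fix a continuation. Let the summary $\omega$ record the following:
\begin{itemize}
\item block approximations $\bar\Lambda^1,\dots,\bar\Lambda^t,\bar\Lambda'$, each with at most $\sqrt n$ classes and with entries rounded down to multiples of $1/n$, so that the cut-norm errors are $O(1/\sqrt{\log n})$;
\item the vector $c$, and the vector $r'$ rounded to multiples of $1/n$;
\item the laws $\bar\nu_i$ obtained by rounding the masses of $\nu_i$ up to multiples of $1/n$ and normalizing.
\end{itemize}
Then $\omega$ is $\cF$-measurable and $H(\omega)\le Cn\log n$. The laws $\bar\nu_i,\nu_i,\pi_i$ have the same support, and $\nu_i\le(1+A/n)\bar\nu_i$. Let $\bar m$ be the mean of $\bar\nu=\bigotimes_i\bar\nu_i$. Let $\cG_u$ be generated by $\omega$ and $\cF_u$, so that $\cG_t=\cF$.

\begin{lemma}\label{lem:gauss}
There are $\cG_u$-measurable standard Gaussian matrices $Z^u$, each independent of $\cG_{u-1}$, such that $G\coloneqq\sum_{u\le t}\sqrt{\Lambda^u/n}\circ Z^u$ satisfies
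\[
\E\|J-G\|_F^2\le C\log n,\qquad \E\|J\|_{\op}^2+\E\|G\|_{\op}^2\le C .
\]
\end{lemma}

\begin{proof}
By convexity, the law of $Y^u$ given $\cF_{u-1}$ has relative entropy at most $Cn$ with respect to the standard Gaussian. Conditioning also on $\omega$ adds at most $H(\omega)$ on average. Let $Z^u$ be the image of $Y^u$ under the triangular (Knothe--Rosenblatt) map from its law given $\cG_{u-1}$ to the standard Gaussian. The mean squared displacement of this map is at most twice the relative entropy \citep{talagrand1996}. So $\E\|Y^u-Z^u\|_F^2\le Cn\log n$, which gives the first bound. The signal part of $J$ has entries $O(1/n)$. Each remaining summand of $J$ or $G$ has, conditionally on its past, independent centered Gaussian entries of variance at most $L/n$. This gives the second bound.
\end{proof}

Write $\bar\xi=\sigma-\bar m$ and define
\begin{align*}
V_\tau(\sigma)\coloneqq\sqrt\tau\,\bar\xi^\top G\bar\xi-\frac\tau4(\bar\xi^2)^\top S\bar\xi^2,\qquad
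\cZ_\tau\coloneqq\sum_\sigma\bar\nu(\sigma)e^{V_\tau(\sigma)},\qquad \mu_\tau\coloneqq\bar\nu e^{V_\tau}/\cZ_\tau .
\end{align*}
Let $\bbP$ be the true law of the data generating $\cF$. The \emph{reference model} $\bbQ_\tau$ is the joint law of a signal $x$ and these data that has density $\bar\nu(x)e^{V_\tau(x)}$ with respect to counting measure times $\bbP$.

For fixed $x$, the factor $e^{V_\tau(x)}$ is a product of Gaussian likelihood ratios, the $u$-th of which has conditional mean one given $\cG_{u-1}$. Hence $\bbQ_\tau$ is a probability measure with the following properties. It agrees with $\bbP$ on $\cG_0$. Given $\cG_0$, the signal has law $\bar\nu$. With $\bar\xi=x-\bar m$, the matrix
\[
N^u\coloneqq Z^u-\sqrt{\tau\Lambda^u/n}\circ\bar\xi\bar\xi^\top
\]
is standard Gaussian and independent of $(x,\cG_{u-1})$. The posterior given $\cF$ is $\mu_\tau$. The approximation bounds for $\omega$ still hold almost surely, by absolute continuity. Finally, for any $\cF$-measurable law $\rho$,
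\begin{align}\label{eq:KL}
D(\bbP\otimes\rho\,\|\,\bbQ_\tau)=-\E\,\sG_\tau(\rho),\qquad\sG_\tau(\rho)\coloneqq\rho(V_\tau)-D(\rho\,\|\,\bar\nu),
\end{align}
where $\rho(\cdot)$ denotes integration against $\rho$.

\begin{lemma}\label{lem:transfer}
Fix $\tau\in(0,1]$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Suppose that $D(\bbP\otimes\rho\,\|\,\bbQ_\tau)=o(n)$. Draw $x$ from $\rho$, run the continuation (or any nonrandom continuation), and let $\rho'$ be the resulting posterior. Then
\[
\E\big|-n^{-1}\log\rho'(x)-\cH_\tau^*\big|\to0,\qquad\E[-\log\bar\nu(x)]=\E\sum_iH(\nu_i)+o(n).
\]
\item If $\cF$ is quiet, then $\E_{\bbP}\log\cZ_\tau=o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the continuation under $\bbQ_\tau$ and let $\mu'_\tau$ be the posterior. Decompose $-\log\mu_\tau'(x)$ as in \eqref{eq:X}, with $p=\bar\nu(\cdot\mid z)$. There are $t+1$ stages of Gaussian noise, namely $N^1,\dots,N^t$ and the new round. Include $(x,z)$ in the initial $\sigma$-field.

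Let $X_u$ be the mean of $X$ when the stages up to $u$ are held fixed and the later ones are replaced by fresh noise with the rounded designs. Thus $X_{t+1}=X$. Given the past, $X_u$ is a $C\sqrt n$-Lipschitz function of the noise at stage $u$. By (G), its conditional mean is within a deterministic $o(n)$ of $X_{u-1}$. Also by (G), $X_0$ changes by at most $C$ when one pair $(x_i,z_i)$ changes, since it does not depend on that pair once the observations involving $i$ are deleted. Lastly, the terms $-\log\bar\nu_i(x_i\mid z_i)$ are independent given $\cG_0$, and $\E\,\bar\nu_i(x_i\mid z_i)^{-1/2}\le\sqrt A$. Gaussian concentration, the bounded differences inequality and Bernstein's inequality now give
\begin{align}\label{eq:mgf}
\log\E_{\bbQ_\tau}\exp\big\{\eta\,|-\log\mu'_\tau(x)-n\bar\cH|\big\}\le C\eta^2n+o(n)
\end{align}
for all small fixed $\eta>0$. Here $n\bar\cH$ is the conditional entropy in the model of Lemma~\ref{lem:fixed} with the rounded parameters, so $\bar\cH=\cH^*_\tau+o(1)$ uniformly.

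Apply the entropy inequality $\eta\,\E'f\le D(\bbP'\|\bbQ)+\log\E_{\bbQ}e^{\eta f}$ with $\bbP'=\bbP\otimes\rho$, and let $\eta\to0$ after $n\to\infty$. This gives the first claim of (i) with $\mu'_\tau$ in place of $\rho'$. By the chain rule,
\[
\E|\log\rho'(x)-\log\mu_\tau'(x)|\le\E D(\rho'\|\mu'_\tau)+1=o(n),
\]
so the first claim follows. The second follows in the same way from the concentration of $\log\bar\nu(x)$ under $\bbQ_\tau$.

For (ii), write $\log\cZ_\tau=V_\tau(x)+\log\bar\nu(x)-\log\mu_\tau(x)$. Under $\bbQ_\tau$, the first term has mean $\frac\tau4\E\,\bar v^\top\bar S\bar v+o(n)$, where bars denote rounded quantities. Using \eqref{eq:mgf} for the empty continuation, and then \eqref{eq:HU}, gives
\[
\E_{\bbQ_\tau}\log\cZ_\tau=n\,\E\max_s\cU(s;\bar\nu,0,\tau\bar S)+o(n)=o(n).
\]
The last step uses quietness and the fact that $\omega$ has the same law under both measures. The left side is the relative entropy of $\bbQ_\tau$ with respect to $\bbP$ on $\cF$. The stagewise argument, applied under $\bbP$ to $Z^1,\dots,Z^t$, shows that $\log\cZ_\tau$ satisfies a bound like \eqref{eq:mgf} about some function $\zeta(\omega)$. By the entropy inequality, $\E|\log\cZ_\tau-\zeta(\omega)|=o(n)$ under both measures. Its two means therefore differ by $o(n)$.
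\end{proof}

\begin{lemma}\label{lem:key}
If $\cF$ is stable and quiet, then $D(\bbP\otimes\mu\,\|\,\bbQ_1)=o(n)$. Consequently there is a sequence $\eps_n\to0$ such that, for every continuation, the true posterior $\mu'$ satisfies
\begin{align}\label{eq:key}
\E\big|-n^{-1}\log\mu'(x)-\cH_1^*\big|\le\eps_n .
\end{align}
\end{lemma}

\begin{proof}
Call $\rho$ \emph{flat} if $d_{k_n}(\rho,\bar\nu)\to0$. Stability implies that $\mu$ is flat.

\emph{Step 1: $\mu_\tau$ is flat for each fixed $\tau<1$.} Since $\sG_\tau(\mu_\tau)=\log\cZ_\tau$, part (ii) of Lemma~\ref{lem:transfer} lets us apply part (i) with $\rho=\mu_\tau$. Consider the empty continuation, and the continuation that reveals a random set $I$ containing each index with probability $\alpha<(1-\tau)/2$. For the latter, with $\psi=\psi(s)$ and $\psi^\alpha=\alpha v+(1-\alpha)\psi$,
\[
n\cH(s)=(1-\alpha)\sum_iH(\nu_i)-\frac\tau4v^\top Sv+\Big[\frac\tau4(\psi^\alpha)^\top S\psi^\alpha-(1-\alpha)\sum_i\Gamma_{\nu_i}(s_i)\Big].
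\]
The bracket is at most
\[
\tau n\,\cU(s;\nu,0,S)-\frac{1-\tau}2\sum_i\Gamma_{\nu_i}(s_i)+C\alpha\sum_i\psi_i+C\alpha^2n .
\]
By \eqref{eq:Gamma} and quietness, its expected maximum is at most $C_\tau\alpha^2n+o(n)$. For the empty continuation the corresponding maximum is nonnegative. The difference of the two conditional entropies is the entropy of the revealed coordinates, which is therefore at least $\alpha\E\sum_iH(\nu_i)-C_\tau\alpha^2n-o(n)$. Combining this with the second claim of Lemma~\ref{lem:transfer}(i) and the chain rule,
\[
(\alpha n-k_n)\,d_{k_n}(\mu_\tau,\bar\nu)\le\E D\big((\mu_\tau)_I\,\|\,\bar\nu_I\big)\le C_\tau\alpha^2n+o(n).
\]
Let $n\to\infty$ and then $\alpha\to0$.

\emph{Step 2: flat measures do not distinguish the two models.} By \eqref{eq:post}, $\mu$ maximizes
\[
\sF(\rho)\coloneqq\rho\big(\sigma^\top J\sigma-\tfrac14(\sigma^2)^\top S\sigma^2\big)-D(\rho\,\|\,\pi).
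\]
We have $\sF(\rho)-\sG_1(\rho)=\rho(\Xi)$, where
\begin{align*}
\Xi(\sigma)={}&\bar\xi^\top(J-G)\bar\xi+\bar m^\top(J+J^\top)\bar\xi+\bar m^\top J\bar m\\
&-\tfrac14(\sigma^2)^\top S\sigma^2+\tfrac14(\bar\xi^2)^\top S\bar\xi^2+\sum_i\log\frac{\pi_i(\sigma_i)}{\bar\nu_i(\sigma_i)} .
\end{align*}
We claim that $\E|\rho(\Xi)-\bar\nu(\Xi)|=o(n)$ for every flat $\rho$.

Choose $k<k_n$ with $d_{k+1}-d_k\le C/\sqrt n$, and condition $\rho$ on $k$ random coordinates. Let $\tilde\rho$ be the conditional law, and let $a$ and $\Sigma$ be the mean and covariance of $\bar\xi$ under it. Pinsker's inequality gives
\[
\E\sum_i\|\tilde\rho_i-\bar\nu_i\|_{\mathrm{TV}}^2=o(n),\qquad\E\sum_{i\ne j}\|\tilde\rho_{ij}-\tilde\rho_i\otimes\tilde\rho_j\|_{\mathrm{TV}}^2\le Cn^{3/2}.
\]
Thus $\E\|a\|^4=o(n^2)$ and $\E\|\Sigma\|_F^2\le Cn^{3/2}$. The first term of $\Xi$ contributes at most
\[
\|J-G\|_F\|\Sigma\|_F+\|J-G\|_{\op}\|a\|^2,
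\]
which has mean $o(n)$ by Lemma~\ref{lem:gauss}. The same bound applies to $\bar\nu$. The second term contributes at most $C\sqrt n\|J\|_{\op}\|a\|$. Since $S_{ij}\le C/n$, the two total variation bounds control the quartic terms.

For the last term, by Cauchy--Schwarz it is enough that $|\log(\pi_i/\bar\nu_i)|\le B_i$ on the common support, with $\E\sum_iB_i^2\le Cn$. From below, $\log(\pi_i/\bar\nu_i)\ge\log\pi_i$. Assumption~\ref{ass} bounds $-\log\pi_i$ by $C$ times one plus the absolute values of the direct observations of $x_i$. From above, \eqref{eq:post} shows that the conditional law of $\sigma_i$ given the other coordinates is at least
\[
\pi_i\exp\big\{-C\big(1+|J_{ii}|+|((J+J^\top)\sigma)_i|\big)\big\}.
\]
Averaging over $\mu$ and using Jensen's inequality bounds $\log(\pi_i/\nu_i)$ by numbers whose squares sum to at most $Cn(1+\|J\|_{\op}^2)$. This proves the claim.

\emph{Step 3.} Since $\sF(\mu)\ge\sF(\mu_\tau)$ and both measures are flat,
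\[
\E\,\sG_1(\mu)\ge\E\,\sG_1(\mu_\tau)-o(n)\ge\E\log\cZ_\tau-C(1-\tau)n-o(n).
\]
Use Lemma~\ref{lem:transfer}(ii) and \eqref{eq:KL}, and let $\tau\to1$. This proves the first assertion. By Lemma~\ref{lem:transfer}(i), the left side of \eqref{eq:key} tends to zero. This holds for every sequence of continuations, so the convergence is uniform.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feedback}}

The $\sigma$-field $\cF_0$ is stable and quiet. Suppose that $\cF_{t-1}$ is too. We choose $\theta_t$ and $\delta_t$, prove (a)--(c), and show that $\cF_t$ is stable and quiet. Take $\eps_n\ge1/n$ from Lemma~\ref{lem:key} and put $\alpha=\eps_n^{1/4}$. Write $\nu=\nu^{t-1}$ and $S=S^{\le t}$.

\paragraph{Choice of $\theta_t$}
The function $\cU(s;\nu,b^t+\theta\one,S)$ is affine in $\theta$, with slope $\frac1{2n}\one^\top\psi(s)\in[0,C]$. Its maximum $\phi(\theta)$ is therefore convex and Lipschitz. Put $\eta=C_0\sqrt\alpha$ for a large constant $C_0$, and put $a=\alpha^{1/4}$. The slopes of all $\eta$-optimal points at $\theta$ lie in an interval of length
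\[
\Delta(\theta)=\big(\phi(\theta+a)+\phi(\theta-a)-2\phi(\theta)+2\eta\big)/a .
\]
The average of $\Delta$ over $[\alpha^{1/8},2\alpha^{1/8}]$ is $O(\alpha^{1/8})$. Fix a deterministic $\theta_t$ in this interval with $\E\Delta(\theta_t)\to0$.

The potential is supermodular in $s$, because each $\psi_{\nu_i}$ is nondecreasing and $S$ has nonnegative entries. So if $s$ is $\eta$-optimal, then $s\vee s^t$ and $s\wedge s^t$ are as well. Comparing their slopes gives
\[
\|\psi(s)-\psi(s^t)\|_1\le2n\Delta(\theta_t).
\]
Now add outputs $z_i$ that are erased, independently of $x_i$, with probability at least $1-3\sqrt\alpha$. This changes $h_i$, $e_i$ and $\cH$ by $O(\sqrt\alpha)$ on the box $[0,C]^n$. A maximizing fixed point $\tilde s$ of the new $\cH$ is thus $\eta$-optimal for $\cU$. Subtracting the two fixed point equations gives
\begin{align}\label{eq:close}
\|\tilde s-s^t\|_\infty\le C\big(\sqrt\alpha+\Delta(\theta_t)\big).
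\end{align}

\paragraph{Choice of $\delta_t$}
After round $t$ and the observation at SNR $\theta_t$, reveal independent random sets of coordinates, each of rate $\alpha$. The average of the single-site conditional entropies is nonincreasing and lies in $[0,\log A]$. So for some $j\le\alpha^{-1/2}$, it drops by at most $C\sqrt\alpha$ when the $(j+1)$-st set is revealed. Define $\cF_t$ using $j$ sets, so that $\delta_t\le\sqrt\alpha$. For a fresh set $I$ of rate $\alpha$,
\begin{align}\label{eq:pin}
\frac1n\sum_iI(x_i;x_{I\setminus\{i\}}\mid\cF_t,I)\le C\sqrt\alpha .
\end{align}
Since $\alpha n\ge n^{3/4}$, the set $I$ has more than $k_n$ elements with probability tending to one. Hence $\cF_t$ is stable, which implies (a). Part (c) follows from \eqref{eq:key} and \eqref{eq:Hfix}.

\paragraph{Proof of (b)}
It suffices to treat $c_i\in\{0,1\}$, since other weights are differences of averages of these. Fix a continuous $\varphi$ with $|\varphi|\le1/2$. For $i\in I$ with $c_i=1$, observe in addition a sign $o_i\in\{\pm1\}$ with conditional mean $\varphi(x_i)$. Let $\iota(\nu)$ be the mutual information of this binary channel with input law $\nu$.

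Let $\cH^0$ and $\cH^1$ be the functions \eqref{eq:H} for the continuations from $\cF_{t-1}$ to $\cF_t$, without and with these signs. Adding the signs lowers $h_i(s)$ by $\alpha c_i(\sK_s\iota(\nu_i)+O(\sqrt\alpha))$ and changes $e_i$ by $O(\alpha)$. The derivative of $n\cH$ with respect to $e_i$ is half the defect in the $i$-th fixed point equation. Therefore
\[
\cH^0(s)-\cH^1(s)=\frac\alpha n\sum_ic_i\sK_{s_i}\iota(\nu_i)+\alpha\,O\big(\sqrt\alpha+\|s-s^t\|_\infty\big).
\]
The difference $\max\cH^0-\max\cH^1$ lies between the values of this expression at the two maximizers, and both maximizers satisfy \eqref{eq:close}. Apply \eqref{eq:key} to both continuations, subtract, and take the conditional expectation given $\cF_t$. Since $\eps_n=o(\alpha)$, the mutual information $\mathcal I$ between $x$ and the signs, computed under the realized posterior given $\cF_t$, satisfies
\[
\E\Big|\frac{\mathcal I}{\alpha n}-\frac1n\sum_ic_i\sK_{s^t_i}\iota(\nu_i)\Big|\to0 .
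\]
On the other hand, $\alpha\sum_ic_i\iota(\nu^t_i)-\mathcal I$ is the mean over $I$ of the sum of the entropies of the signs minus their joint entropy. It is nonnegative. By the chain rule, data processing and \eqref{eq:pin}, its expectation is at most $C\alpha^{3/2}n$. This proves (b) for $f=\iota$.

The functions $f$ satisfying (b) form a closed linear space. It contains the linear functions $\nu\mapsto\nu(\varphi)$. Indeed, $n^{-1}\sum_ic_i(\varphi(x_i)-\nu_i(\varphi))\to0$ in $L^2$ by the stability of $\cF_{t-1}$, and we may condition on $\cF_t$. Now
\[
\iota(\nu)=\nu(\chi\circ\varphi)-\chi(\nu(\varphi)),\qquad\chi(a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)} .
\]
Scaling $\varphi$ shows that the space contains all even powers of $\nu(\varphi)$. Adding constants to $\varphi$ gives all powers, and polarization gives all products. The Stone--Weierstrass theorem completes the proof of (b).

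\paragraph{Quietness of $\cF_t$}
Replace $S$ by its average $\bar S$ over an $\cF_{t-1}$-measurable weak regularity partition with $K$ classes. This changes the potential by $O(1/\sqrt{\log K})$ uniformly. A solution $\gamma$ for $(\nu^t,0,\bar S)$ is bounded and constant on the classes. Uniformly over such $\gamma$, part (b) and equicontinuity allow us to replace each $\psi_{\nu_i^t}$ in $\cU(\gamma;\nu^t,0,\bar S)$ by its mean under $\sK_{s_i^t}(\nu_i)$, at a cost of $o(1)$ in $L^1$. This mean is
\[
a\mapsto\psi_{\nu_i}(s_i^t+a)-\psi_{\nu_i}(s_i^t).
\]
Restore $S$ and use the fixed point equation for $s^t$. The resulting expression is exactly
\[
\cU(s^t+\gamma;\nu,b^t+\theta_t\one,S)-\cU(s^t;\nu,b^t+\theta_t\one,S),
\]
which is nonpositive. Letting $K\to\infty$ shows that $\cF_t$ is quiet. \qed

\subsection{Proof of Theorem~\ref{thm:design}(a)}\label{app:converse}

The function $\cR$ is nonincreasing. It is also convex: to mix two schemes in proportions $\beta$ and $1-\beta$, let the first label select the scheme, divide their functions $\lambda_t$ by $\beta$ and $1-\beta$, and put no power between them. Hence $\cR$ is continuous on $(0,\infty)$.

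\paragraph{Reduction to finitely many rounds}
Realize the observations as successive increments of the paths $a\mapsto ax_ix_j/\sqrt n+B_{ij}(a)$ and $a\mapsto ax_i+B_i(a)$, with independent Brownian motions. Fix $\delta>0$. After splitting rounds proportionally if necessary, a policy of peak level $L$ consists of $T=\lceil L/\delta\rceil$ phases, in each of which no path is advanced by more than $\delta$. Before each phase, a new policy extends every path to $\delta$ beyond the current reading position. This takes one round, since the intermediate values can be filled in by Brownian bridges. The new policy simulates the old one exactly. It has $T$ rounds and spends at most $\delta$ more on each path, so its power is at most $\lambda+2\delta$.

\paragraph{Reduction to discrete priors}
Fix $\eps>0$ and let $A=\lceil1/\eps\rceil$. Write $x_i$ as the quantile function of $P$ evaluated at a uniform variable $U_i$, and reveal the fractional part of $AU_i$ to the estimator. The conditional priors satisfy Assumption~\ref{ass} and are within $2M\eps$ of $P$. Theorem~\ref{thm:feedback} holds for every sequence of such priors, so we may apply it conditionally. Below, $o_\eps(1)$ denotes a quantity that vanishes with $\eps$ uniformly in large $n$, and constants do not depend on $A$.

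\paragraph{Extracting a scalar chain}
Let $g_i^t$ record $g_i^{t-1}$, the class of $i$ in a weak regularity partition of $\Lambda^t$ with error $\eps$, and the values $r_i^t$ and $s_i^t$ rounded down to multiples of $\eps$. These labels are $\cF_{t-1}$-measurable, and their number is bounded independently of $n$. In each class, compare the empirical law of the $\nu_i^t$ with the average of the laws $\sK_{s_i^t}(\nu_i^{t-1})$. By Theorem~\ref{thm:feedback}(b) and the compactness of $\cP$, the Wasserstein distances between them, weighted by the class proportions, sum to at most $\eps$ with probability tending to one. Fix a realization for which this holds for all $t$.

Let $r_t(g)$ and $s_t(g)$ be the rounded values, and let $\lambda_t(g,g')$ be the block average of $\Lambda^t$. We construct a chain $(g_t,\nu_t)$ with $\nu_0=P$ such that, for each $t$, there is a coupling with a uniform index $I$ in which $g_t=g_I^t$ and the mean distance between $\nu_t$ and $\nu_I^t$ is $o_\eps(1)$. Given the coupling at time $t-1$, the conditional law of $g_I^t$ given $(g_{t-1},\nu_{t-1})$ defines the label probabilities. Draw $\nu_t$ from $\sK_{s_t(g_t)}(\nu_{t-1})$. The uniform continuity of $\sK$ and our choice of realization give the coupling at time $t$. The chain has power at most $\lambda+2\delta$, and
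\begin{align}\label{eq:riskchain}
\E\risk(\nu_T)\le\frac1n\sum_i\risk(\nu_i^T)+o_\eps(1).
\end{align}

Fix $t$, index the labels by $k$ and $\ell$, and let $\beta_k$ be their probabilities. Define
\begin{gather*}
s_k=s_t(k),\qquad p_k(a)=\E\big[\one\{g_t=k\}\psi_{\nu_{t-1}}(a)\big],\qquad\Sigma_{k\ell}=\sum_{u\le t}\lambda_u^{\sym}(k,\ell),\\
b_k=r_t(k)+\E\big[\lambda_t^{\sym}(k,g_t)m_{t-1}^2\big],\qquad
\Phi(\gamma)=b^\top p(\gamma)+\frac12p(\gamma)^\top\Sigma p(\gamma)-\sum_k\int_0^{\gamma_k}a\,dp_k(a),
\end{gather*}
where $\lambda_u$ is evaluated at the earlier labels recorded in $k$ and $\ell$. For bounded class-constant $\gamma$, the cut-norm approximation and the coupling show that $\Phi(\gamma)$ is within $o_\eps(1)$ of twice the potential for \eqref{eq:iterate}. The fixed point equation transfers in the same way, by testing it against class-constant signs. So for some $\eta=o_\eps(1)$,
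\begin{align}\label{eq:plan}
\Phi(\gamma)\le\Phi(s)+\eta\quad(0\le\gamma\le s),\qquad\sum_k\beta_k\big|s_k-b_k-(\Sigma p(s))_k\big|\le\eta .
\end{align}

\paragraph{Spatial coupling}
The chain need not satisfy \eqref{eq:admissible}. We turn it into a scalar scheme with the same final law and extra power $O(\sqrt\eta)$.

Let $w=\lceil1/\eta\rceil$ and $B=w^2$. Add to the label a uniform position $z\in\mathbb Z/B\mathbb Z$. Multiply each $\lambda_t$ by $B/(2w+1)$ if the two positions are within distance $w$, and by zero otherwise. This preserves the power. At the start of round $t$, buy additional direct SNR $\sqrt\eta$ at all positions and $s_k$ at the seed positions $1-w,\dots,0$. This costs $O(\sqrt\eta)$.

Split the round into steps during which the labels do not change. After $j$ steps, the SNR used in this round at position $z$ is the vector $\gamma_z^j$. We set $\gamma^0=0$, $\gamma_z^{j+1}=s$ at the seed positions, and elsewhere
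\begin{align}\label{eq:coupled}
\gamma_z^{j+1}=s\wedge\big(b+\sqrt\eta\,\one+\Sigma\,\overline{p(\gamma^j)}_z\big).
\end{align}
The bar denotes the average over the $2w+1$ positions centered at $z$. Suppose that at the start of the round all positions have the same law and \eqref{eq:admissible} has held so far. The right side of \eqref{eq:admissible} has then grown by at least the second argument of the minimum, so these steps are allowed.

The iterates increase in $j$. By induction on $j$, their periodic extension dominates, for $z\ge1-w$, the same recursion on $\mathbb Z$ with seeds at all $z\le0$. Let $\gamma_z$ be the limit of the latter recursion. It is nonincreasing in $z$, from $s$ to some $\gamma_\infty$. Put $p_z=p(\gamma_z)$, $d_z=p_{z-1}-p_z\ge0$ and $d=\sum_zd_z=p(s)-p(\gamma_\infty)$.

If the $k$-th coordinate of $d_z$ is positive, then $\gamma_{z,k}<s_k$, and the minimum in \eqref{eq:coupled} is attained by its second argument. Hence
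\[
\sum_k\int_{\gamma_{\infty,k}}^{s_k}a\,dp_k(a)\ge\sum_zd_z^\top\gamma_z=b^\top d+\sqrt\eta\,\|d\|_1+\sum_zd_z^\top\Sigma\bar p_z .
\]
Substituting $p_z=p(\gamma_\infty)+\sum_{y>z}d_y$, and using the symmetry of $\Sigma$ and of the window, gives
\[
\sum_zd_z^\top\Sigma(\bar p_z+\bar p_{z-1})=2d^\top\Sigma p(\gamma_\infty)+d^\top\Sigma d=p(s)^\top\Sigma p(s)-p(\gamma_\infty)^\top\Sigma p(\gamma_\infty).
\]
Since $0\le\bar p_{z-1}-\bar p_z\le d/(2w+1)$, these two displays imply
\[
\Phi(s)-\Phi(\gamma_\infty)\le-\sqrt\eta\,\|d\|_1+C/w .
\]
The first part of \eqref{eq:plan} now gives $\|d\|_1\le C\sqrt\eta$. So after finitely many steps, $\|p(s)-p(\gamma_z^j)\|_1\le C\sqrt\eta$ at every position of the cycle. By \eqref{eq:coupled} and the second part of \eqref{eq:plan},
\[
\sum_k\beta_k(s_k-\gamma^{j+1}_{z,k})\le C\sqrt\eta .
\]
Buy this remainder as direct SNR. Every position has then used exactly $s$, so the next round starts from the law of the chain at every position. None of the constants depends on the number of labels.

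Together with \eqref{eq:riskchain}, this shows that with probability tending to one
\[
\frac1n\sum_i\risk(\nu^T_i)\ge\cR\big(\lambda+2\delta+o_\eps(1)\big)-o_\eps(1).
\]
The expectation of the left side is a lower bound on the risk of every estimator. Let $\eps\to0$ and then $\delta\to0$.

For the matrix error, Theorem~\ref{thm:feedback}(a) gives $\E[xx^\top\mid\cF_T]=m^T(m^T)^\top+o(n)$ in Frobenius norm, in $L^2$. With probability tending to one, the last display bounds $n^{-1}\|m^T\|^2$ by $\E x_1^2-\cR(\lambda)$ plus an arbitrarily small error. The stated bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}

Identify a law on $\{\pm1\}$ with its mean $m$, and let $\phi(m)=m\artanh m$. An observation at SNR $s$ adds $sx+\sqrt s\,w$ to $\artanh m$. Multiplying by $x$ and taking expectations gives Wald's identity $\sK_s\phi=\phi+s$. Also $q\mapsto\phi(\sqrt q)=\sum_{j\ge1}q^j/(2j-1)$ is convex.

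(a) By buffering the matrix entries, we may assume that $T$ is fixed, at the price of an arbitrarily small increase in $\kappa$. For each $a<\infty$, the function $\phi\wedge a$ is continuous and $\sK_s(\phi\wedge a)\le\phi\wedge a+s$. Apply Theorem~\ref{thm:feedback}(b) to this function. Apply it also to $m^2$, with weights proportional to $S^{\le t}\one$, and sum the fixed point equations over $t$. With $q=\|m^T\|^2/n$, we obtain, up to errors that vanish in probability,
\[
\frac1n\sum_i\phi(m_i^T)\wedge a\ \le\ \frac1n\sum_t\one^\top s^t\ =\ \frac1n\one^\top S^{\le T}(m^T)^2\ \le\ \kappa q .
\]
Take $q_0\in(m_\kappa^2,1)$, and let $\ell$ be the tangent to $q\mapsto\phi(\sqrt q)$ at $q_0$. For large $a$ we have $\ell(m^2)\le\phi(m)\wedge a$, so $\ell(q)\le\kappa q+o(1)$ in probability. But $\ell(q)-\kappa q$ is increasing, and it is positive at $q_0$. Hence $q\le q_0$ with probability tending to one. Theorem~\ref{thm:feedback}(a) then bounds the matrix error below by $1-q_0^2-o(1)$.

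(b) In a scalar scheme of power $\lambda$, \eqref{eq:admissible} gives $\E\phi(m_T)=\E\sum_ts_t\le2\lambda$. Put $q=\E m_T^2$. Jensen's inequality and $(1-m)\artanh m\le1$ give $\artanh\sqrt q\le2\lambda+1$. Thus $1-q\ge e^{-4\lambda-2}$.

For the upper bound, fix an integer $a$. Let the label record the level $j=\lfloor\artanh|m_{t-1}|\rfloor\wedge a$. Use $s_t=1$ if $j<a$ and $s_t=0$ otherwise. At level $0$, buy this SNR directly. At a level $1\le j<a$ with current probability $\beta>0$, put $\lambda_t=1/(2\beta\tanh^2j)$ within the level. This satisfies \eqref{eq:admissible} and costs $\beta/(2\tanh^2j)$.

Until it stops, $x\artanh m_t$ is a random walk with $\mathcal N(1,1)$ steps. It makes $O(1)$ expected visits to each level and at most $a+O(1)$ expected steps. Since $\sum_{j\ge1}(\coth^2j-1)<\infty$, the power is at most $a/2+O(1)$. As $T\to\infty$, the risk is at most $4e^{-2a}$. This gives $\cR(\lambda)\le Ce^{-4\lambda}$.

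Without feedback, reveal all variables other than $x_i$. The resulting SNRs average at most $2\lambda$, so a fraction at least $1/(2\lambda+1)$ of them are at most $2\lambda+1$. As $e_P(s)=e^{-(1/2+o(1))s}$, the risk is at least $e^{-(1+o(1))\lambda}$. The uniform design with $r_i=1$ and $\lambda_{ij}=\lambda-1$ attains this rate by Appendix~\ref{app:amp}, because its state evolution reaches SNR $(2-o(1))\lambda$. \qed

\section{AMP for Adaptive Designs}\label{app:amp}

This appendix proves Theorem~\ref{thm:design}(b). By continuity of $\cR$, there is a scalar scheme with power strictly below $\lambda$ and risk below $\cR(\lambda)+\eps/2$. Given its label, $\nu_t$ is a function of one real statistic. We may take the label probabilities to be step functions of this statistic. Such an approximation changes the law of the scheme arbitrarily little in total variation, and a little extra direct power restores \eqref{eq:admissible}.

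\paragraph{The algorithm}
Each index $i$ runs a copy of the scheme, with label $g_i^t$ and estimate $m_i^t$. In round $t$, draw the labels and use the design $r_i^t=r_t(g_i^t)$, $\lambda_{ij}^t=\lambda_t(g_i^t,g_j^t)$. Then process each matrix $Y^u$, $u\le t$, using the groups of round $u$. A subscript $k$ denotes restriction to group $k$.

Let $d_k=m_k^{t-1}$ if $u=t$, and $d_k=m_k^{t-1}-m_k^{t-2}$ if $u<t$. Let $q_k$ be the expectation, in the scalar scheme, of $\one\{g_u=k\}$ times the square of the corresponding scalar. Let $\Pi_k$ project onto the orthogonal complement of the directions used earlier for this group and this matrix. Put $a_k=\Pi_kd_k/\|\Pi_kd_k\|$ and $\Pi_k^+=\Pi_k-a_ka_k^\top$. If $q_k=0$, no direction is added and the messages using $a_k$ are omitted. For each block $(k,\ell)$, with $\lambda_{k\ell}=\lambda_u(k,\ell)$, form the messages
\begin{align*}
&\Pi_kY^u_{k\ell}a_\ell+(I-\Pi_k)\big(\sqrt{\lambda_{k\ell}q_\ell}\,m_k^{t-1}+w\big),\\
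&\Pi_\ell^+(Y^u_{k\ell})^\top a_k+(I-\Pi^+_\ell)\big(\sqrt{\lambda_{k\ell}q_k}\,m_\ell^{t-1}+w'\big),
\end{align*}
where $w$ and $w'$ are fresh standard Gaussian vectors. Treat these as observations of $x_k$ and $x_\ell$ at SNRs $\lambda_{k\ell}q_\ell$ and $\lambda_{k\ell}q_k$.

The increments of $m_t$ are orthogonal. So the nominal SNRs of all the messages and direct observations received by index $i$ add up to the right side of \eqref{eq:admissible}. Index $i$ strings them into a single observation path, using Brownian bridges. It reads the path up to $\sum_{u\le t}s_u(g_i^u)$ and updates its posterior. After round $T$ it outputs the Bayes action. The total work is a bounded number of matrix--vector products and $O(n)$ scalar operations.

\paragraph{Analysis}
Let $\bbP$ be the joint law of $x$, the direct observations, the messages and the internal randomness of the copies. Let $\bbQ$ be the law obtained when each message is replaced by an exact Gaussian observation at its nominal SNR. Under $\bbQ$, the indices are IID copies of the scalar scheme. We show that $\bbP$ is contiguous to $\bbQ$, one message at a time.

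Successive messages read mutually orthogonal components of each noise block, and everything else depends on that block only through the messages. Therefore, under $\bbP$ and given $x$ and the past, the first message above is Gaussian with identity covariance. Its mean differs from the mean under $\bbQ$ by
\begin{align}\label{eq:shift}
\sqrt{\lambda_{k\ell}}\Big(\frac{\langle x_\ell,a_\ell\rangle}{\sqrt n}-\sqrt{q_\ell}\Big)\Pi_kx_k-\sqrt{\lambda_{k\ell}q_\ell}\,(I-\Pi_k)(x_k-m_k^{t-1}).
\end{align}
The second message is analogous.

Under $\bbQ$, given the labels and posteriors so far, $x-m^{t-1}$ has independent, centered and bounded entries. Since $I-\Pi_k$ has bounded rank, the last term of \eqref{eq:shift} has tight norm. For the same reason, $\langle x_\ell,a_\ell\rangle$ differs by a tight amount from $\langle m_\ell^{t-1},a_\ell\rangle=\|\Pi_\ell d_\ell\|$. By the central limit theorem, the Gram matrix of the successive vectors $d_\ell$ is $n$ times the diagonal matrix of the corresponding $q_\ell$, plus an error of order $\sqrt n$. Thus $\|\Pi_\ell d_\ell\|-\sqrt{nq_\ell}$ is tight. In particular, $a_\ell$ is well defined with probability tending to one.

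The norm of \eqref{eq:shift} is therefore tight under $\bbQ$, and by induction also under $\bbP$. The new term in $\log(d\bbP/d\bbQ)$ is then tight under $\bbP$, which extends the contiguity by one message.

The laws of large numbers under $\bbQ$ now transfer to $\bbP$. The average loss and the power converge in probability to those of the scheme. The normalized error of $\hat X=m^T(m^T)^\top$ converges to $(\E x_1^2)^2-(\E m_T^2)^2$. Finally, stop the policy whenever the next round would exceed the budget $\lambda$. This happens with probability tending to zero, and the losses are bounded. \qed

\begin{thebibliography}{99}
\small

\bibitem[Alberici et~al.(2021)]{alberici2021}
Alberici, D., Camilli, F., Contucci, P., and Mingione, E. (2021). The multi-species mean-field spin-glass on the Nishimori line. \emph{Journal of Statistical Physics}. arXiv:2007.08891.

\bibitem[Arias-Castro et~al.(2013)]{arias2013}
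Arias-Castro, E., Cand\`es, E.~J., and Davenport, M.~A. (2013). On the fundamental limits of adaptive sensing. \emph{IEEE Transactions on Information Theory}, 59(1).

\bibitem[Barbier et~al.(2018)]{barbier2018}
Barbier, J., Dia, M., Macris, N., Krzakala, F., and Zdeborov\'a, L. (2018). Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537.

\bibitem[Behne and Reeves(2022)]{behne2022}
Behne, J.~K. and Reeves, G. (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. In \emph{AISTATS}. arXiv:2106.11950.

\bibitem[Bolthausen(2014)]{bolthausen2014}
Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325.

\bibitem[Chen et~al.(2023)]{chen2023}
Chen, W.-K., Panchenko, D., and Subag, E. (2023). Generalized TAP free energy. \emph{Communications on Pure and Applied Mathematics}, 76.

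\bibitem[Cui et~al.(2020)]{cui2020}
Cui, H., Saglietti, L., and Zdeborov\'a, L. (2020). Large deviations for the perceptron model and consequences for active learning. In \emph{Mathematical and Scientific Machine Learning}.

\bibitem[De and Kunisky(2025)]{de2025}
De, D. and Kunisky, D. (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.

\bibitem[Deshpande et~al.(2017)]{deshpande2017}
Deshpande, Y., Abbe, E., and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. \emph{Information and Inference}, 6(2).

\bibitem[Frieze and Kannan(1999)]{frieze1999}
Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2).

\bibitem[Fu et~al.(2026)]{fu2026}
Fu, D., Jones, C., Sohn, Y., and Wein, A.~S. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

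\bibitem[Guionnet et~al.(2025)]{guionnet2025}
Guionnet, A., Ko, J., Krzakala, F., and Zdeborov\'a, L. (2025). Low-rank matrix estimation with inhomogeneous noise. \emph{Information and Inference}, 14(2).

\bibitem[Guo et~al.(2011)]{guo2011}
Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Transactions on Information Theory}, 57(4).

\bibitem[Karger et~al.(2014)]{karger2014}
Karger, D.~R., Oh, S., and Shah, D. (2014). Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Operations Research}, 62(1).

\bibitem[Khetan and Oh(2016)]{khetan2016}
Khetan, A. and Oh, S. (2016). Achieving budget-optimality with adaptive schemes in crowdsourcing. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Krzakala and Zdeborov\'a(2009)]{krzakala2009}
Krzakala, F. and Zdeborov\'a, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. \emph{Physical Review Letters}, 102.

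\bibitem[Kudekar et~al.(2011)]{kudekar2011}
Kudekar, S., Richardson, T.~J., and Urbanke, R.~L. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Transactions on Information Theory}, 57(2).

\bibitem[Lelarge and Miolane(2019)]{lelarge2019}
Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. \emph{Probability Theory and Related Fields}, 173.

\bibitem[Montanari(2008)]{montanari2008}
Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4).

\bibitem[Montanari and Wu(2022)]{montanari2022}
Montanari, A. and Wu, Y. (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

\bibitem[Raghavendra and Tan(2012)]{raghavendra2012}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

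\bibitem[Reeves(2020)]{reeves2020}
Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. \emph{IEEE Journal on Selected Areas in Information Theory}, 1(3).

\bibitem[Rossetti and Reeves(2025)]{rossetti2025}
Rossetti, R. and Reeves, G. (2025). Statistical limits for finite-rank tensor estimation. arXiv:2506.06749.

\bibitem[Talagrand(1996)]{talagrand1996}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3).

\bibitem[Wald(1947)]{wald1947}
Wald, A. (1947). \emph{Sequential Analysis}. Wiley.

\bibitem[Yedla et~al.(2014)]{yedla2014}
Yedla, A., Jian, Y.-Y., Nguyen, P.~S., and Pfister, H.~D. (2014). A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Transactions on Information Theory}, 60(11).

\bibitem[Yun and Proutiere(2014)]{yun2014}
Yun, S.-Y. and Proutiere, A. (2014). Community detection via random and adaptive sampling. In \emph{Conference on Learning Theory}.

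\end{thebibliography}

\end{document}
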